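# Constraint Sets of Regularized Nonconvex Variational Inequalities in Real $L_p$ and Matrix Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regularized nonconvex variational inequalities in Banach spaces are posed on closed sets whose proximal normals satisfy a uniform inequality involving the duality mapping. In a uniformly convex and uniformly smooth space, these are exactly the sets whose metric projection is $(1+O(\delta))$-Lipschitz on the $\delta$-neighbourhood. We determine their shape in two families of spaces, for $1<p<\infty$, $p\ne2$. In real $L_p(\mu)$, with $\mu$ $\sigma$-finite, every connected set of this kind is convex. Among real $n\times n$ matrices with the Schatten $p$-norm, $n\ge3$, there are exactly three connected nonconvex ones, up to translation and positive dilation: the two components of the orthogonal group and the set of rank-one matrices of norm one. We also find their optimal radii.

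**Keywords:** Regularized nonconvex variational inequalities, uniformly $r$-prox-regular sets, metric projection, bicontractive projections, Schatten norms.

**AMS Mathematics Subject Classification:** 49J40, 46B20, 41A65, 15A60

## 1 Introduction

In a Hilbert space, the metric projection onto a uniformly $r$-prox-regular set is Lipschitz with constant $r/(r-\delta)$ on the $\delta$-neighbourhood of the set, *see* [8, 11, 21]. This estimate underlies the projection methods for regularized nonconvex variational inequalities [1]. Salahuddin and Verma [22] carried these problems over to $q$-uniformly smooth Banach spaces. They expressed prox-regularity by the inequality $\langle\zeta,j_q(v-u)\rangle\le\|v-u\|^q/2r$ for unit proximal normals $\zeta$, and they used the same Lipschitz constant.

Outside Hilbert spaces this inequality is more restrictive than the usual exterior ball condition, for which the general estimates are of Hölder type [3, 13]. It does yield the constant $r/(r-\delta)$, and up to the value of $r$ it is equivalent to it. So it is natural to ask which nonconvex sets satisfy it.

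The closest earlier results concern convex sets, subspaces and one matrix manifold. Phelps [20] related globally nonexpansive metric projections to convexity and to inner products. Byrne and Sullivan [7] and Bernau and Lacey [5] described the bicontractive linear projections of $L_p$, which correspond to subspaces with nonexpansive metric projection. Arazy and Friedman [2] described the contractive projections of the complex Schatten classes. Li's perturbation bound for the polar factor [16] gives the Hilbert space estimate for the orthogonal group in every unitarily invariant norm. We know of no earlier classification of the nonconvex sets.

In this paper we answer the question in two settings, for $1<p<\infty$ and $p\ne2$. In real $L_p$ over a $\sigma$-finite measure, every component of such a set is convex. No compactness or smoothness is assumed. In the real Schatten class of $n\times n$ matrices, $n\ge3$, we list all such sets. The nonconvex connected ones are homothetic to components of the sets of extreme points of the operator-norm ball and the trace-norm ball. In particular this gives a converse to Li's bound. Sobolev spaces and complex or rectangular matrices are not treated.

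## 2 Preliminaries

Let $X$ be a real uniformly convex and uniformly smooth Banach space. Let $J$ be its normalized duality mapping and $j_q(x)=\|x\|^{q-2}Jx$ for $q>1$. The map $J:X\to X^*$ is the derivative of $\frac12\|\cdot\|^2$. It is a homogeneous bijection, uniformly continuous on bounded sets. For bounded sequences,
$$\limsup_k\langle x_k-y_k,Jx_k-Jy_k\rangle\le0\quad\Longrightarrow\quad x_k-y_k\to0.$$
If $C$ is a closed convex cone with polar $C^\circ\subset X^*$, then $c\in C$ is the nearest point to $x$ if and only if $J(x-c)\in C^\circ$ and $\langle c,J(x-c)\rangle=0$.

**Definition 2.1.** For a nonempty closed set $K$, let $d$ be the distance to $K$, let $P=P_K$ be the metric projection, and put $\mathcal U(\delta)=\{z:d(z)<\delta\}$. For $u\in K$, the proximal normal cone and the tangent cone are
$$N(u)=\{\zeta:u\in P(u+t\zeta)\text{ for some }t>0\},\qquad T(u)=\{h:d(u+th)=o(t),\ t\downarrow0\}.$$
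We put $L(u)=T(u)\cap-T(u)$ and $Z(u)=\overline{\operatorname{span}}\,N(u)$.

If $u\in P(u+t\zeta)$, the same holds for all smaller $t$. Thus $N(u)$ depends only on the part of $K$ near $u$.

**Definition 2.2.** Let $0<r<\infty$. A nonempty closed set $K$ is *$r$-regular* if
$$\langle\zeta,j_q(v-u)\rangle\le\frac{\|\zeta\|}{2r}\|v-u\|^q\qquad\forall u,v\in K,\ \zeta\in N(u).\tag{2.1}$$

This is the inequality of [22, Definition 2.4]. It does not depend on $q$.

**Definition 2.3.** A linear projection $E$ is *bicontractive* if $\|E\|\le1$ and $\|I-E\|\le1$.

If $V$ is the range and $W$ the kernel of $E$, this means that $JV\subset W^\perp$ and $JW\subset V^\perp$. By strict monotonicity of $J$, both inclusions are then equalities.

We write $S_p^n$ for the real $n\times n$ matrices, normed by the $\ell_p$-norm of the singular values and paired by $\langle x,y\rangle=\operatorname{tr}x^Ty$. Here $j_p$ raises the singular values to the power $p-1$. Let $\mathcal G$ be the compact group of maps $x\mapsto bxc$ and $x\mapsto bx^Tc$ with $b,c\in O(n)$. Its elements preserve all Schatten norms and commute with $j_p$. We put
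$$\Sigma=\{\alpha\beta^T:\alpha,\beta\in\mathbb R^n,\ |\alpha|=|\beta|=1\}.$$

**Lemma 2.4.** Let $K\subset X$ be nonempty and closed.

(a) [9] The points having a nearest point in $K$ are dense in $X$.

(b) [14] If $K$ is connected and each of its points has a convex relative neighbourhood, then $K$ is convex.

**Lemma 2.5.** [15] Let $\mu$ be $\sigma$-finite, $1<p<\infty$ and $p\ne2$. Every surjective linear isometry of $L_p(\mu)$ has the form $Uf=w\cdot\tau f$, where $w$ is a function and $\tau$ is induced by an automorphism of the algebra of measurable sets modulo null sets. In particular $U(1_Af)=1_{\tau A}Uf$.

**Lemma 2.6.** (Hua, *see* [23].) A linear bijection of the real $n\times n$ matrices that maps the rank-one matrices onto themselves has the form $bxc$ or $bx^Tc$, with $b,c$ invertible. Hence it belongs to $\mathcal G$ if it also preserves $\|\cdot\|_2$.

**Lemma 2.7.** [17, Proposition 1.4], [18, Theorem 1.1] Let $K$ be a closed connected subset of a Euclidean space, and suppose that nearest points are unique in a neighbourhood of $K$. If all tangent cones of $K$ are linear subspaces, then $K$ is a $C^{1,1}$ submanifold without boundary.

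## 3 Regularized Nonconvex Variational Inequalities and Their Constraint Sets

In this section we relate (2.1) to the projection method and study the tangent cones. Each inequality of the system in [22] has the form
$$u\in K,\qquad\langle w,j_q(v-u)\rangle+\frac1{2r}\|v-u\|^q\ge0\quad\forall v\in K,\tag{3.1}$$
where $u$ and $w$ depend on the unknowns. The projection method replaces it by
$$u=P(u-w).\tag{3.2}$$
The first two lemmas adapt the Hilbert space arguments of [8, 11].

**Lemma 3.1.** Let $K$ be $r$-regular.

(a) $P$ is single-valued on $\mathcal U(r)$, and there
$$\Big(1-\frac{d(z)+d(z')}{2r}\Big)\|Pz-Pz'\|\le\|z-z'\|.\tag{3.3}$$

(b) Each $N(u)$ is a closed convex cone, and $P(u+\zeta)=u$ for $\zeta\in N(u)$ with $\|\zeta\|<r$. If $u_k\to u$ in $K$ and $\zeta_k\in N(u_k)$ converges weakly to $\zeta$, then $\zeta\in N(u)$.

(c) If $\|w\|<\min\{1,r\}$, then (3.1) and (3.2) are equivalent.

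**Proof.** (a) Let $u\in Pz$ and $u'\in Pz'$. Adding (2.1) for the normals $z-u$ and $z'-u'$ gives
$$\Big(1-\frac{d(z)+d(z')}{2r}\Big)\|u-u'\|^2\le\langle z-z',J(u-u')\rangle.$$
This proves uniqueness and (3.3). For existence, approximate $z$ by points that have nearest points. These nearest points form a Cauchy sequence, whose limit is nearest to $z$.

(b) Suppose that, for some $C\ge0$,
$$\langle\zeta,J(v-u)\rangle\le C\|v-u\|^2\qquad\forall v\in K.\tag{3.4}$$
For $t>0$ with $t\|\zeta\|<r$, put $v=P(u+t\zeta)$. By (2.1) at $v$ and (3.4),
$$\|v-u\|^2\le t\big(C+\|\zeta\|/2r\big)\|v-u\|^2.$$
So $v=u$ for small $t$. If $C=\|\zeta\|/2r$, this holds whenever $t\|\zeta\|<r$. Thus $N(u)$ consists exactly of the vectors satisfying (3.4) for some $C$. This description is stable under sums and, by (2.1), under the stated limits.

(c) If (3.1) holds, then $-w$ satisfies (3.4), and (b) gives (3.2). The converse follows from (2.1). □

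**Lemma 3.2.** Let $K$ be nonempty and closed.

(a) Let $C>0$. If $P$ is single-valued and $(1+C\delta)$-Lipschitz on $\mathcal U(\delta)$ for all small $\delta$, then $K$ is $1/(2C)$-regular. In particular, a set with nonexpansive metric projection is $r$-regular for every $r$.

(b) $K$ is $r$-regular if and only if its components are $r$-regular and lie at mutual distances at least $2r$.

**Proof.** (a) For a unit vector $\zeta\in N(u)$, a point $v\in K$ and small $t\ge0$, we have $\|u-v\|\le(1+Ct)\|u+t\zeta-v\|$. Differentiating at $t=0$ gives (3.4).

(b) If $K$ is $r$-regular and $u,v\in K$ satisfy $\|u-v\|<2r$, then $[u,v]\subset\mathcal U(r)$, and its projection joins $u$ to $v$. So the components are $2r$-separated. The rest follows because normal cones are local and (2.1) is automatic when $\|v-u\|\ge2r$. □

**Lemma 3.3.** Let $K$ be $r$-regular, fix $u\in K$, and omit $u$ from the notation. Then $T$ is a closed convex cone with nonexpansive metric projection, and
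$$JT=N^\circ,\qquad JN=T^\circ.\tag{3.5}$$
Consequently $JL=Z^\perp$ and $X=L\oplus Z$.

**Proof.** Given $x\in X$, put $\zeta=P_Nx$ and $k=x-\zeta$. Then $Jk\in N^\circ$ and $\langle\zeta,Jk\rangle=0$. For small $t>0$, write
$$P(u+tx)=u+tk_t,\qquad\zeta_t=x-k_t.$$
Then $\zeta_t\in N(u+tk_t)$ and $\|\zeta_t\|\le\|x\|$. By (2.1) at $u$ and at $u+tk_t$,
$$\langle\zeta,Jk_t\rangle\le O(t),\qquad-\langle\zeta_t,Jk_t\rangle\le O(t).$$
Weak sequential limits of $\zeta_t$ lie in $N$, so $\limsup\langle\zeta_t,Jk\rangle\le0$. Since $k-k_t=\zeta_t-\zeta$, we obtain $\limsup\langle k-k_t,Jk-Jk_t\rangle\le0$. Hence
$$Qx:=x-P_Nx=\lim_{t\downarrow0}\frac{P(u+tx)-u}{t},\qquad\|P_Nx\|=\lim_{t\downarrow0}\frac{d(u+tx)}t.$$
The second limit shows that $T=\operatorname{Fix}Q=J^{-1}(N^\circ)=Q(X)$, and that $T$ coincides with the contingent cone.

By (3.3), $Q$ is nonexpansive. So its fixed set $T$ is closed and convex. For $h\in T$ we have $d(u+tx)/t\le\|x-h\|+o(1)$, and therefore $Q=P_T$. It follows that $N=Q^{-1}(0)=J^{-1}(T^\circ)$.

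Finally, $JL=N^\circ\cap-N^\circ=Z^\perp$. Thus $L\cap Z=\{0\}$, and $x-P_Zx\in L$ for every $x$. □

**Lemma 3.4.** Let $K$ be $r$-regular and $u_k\to u$ in $K$. Let $\eta_k\in N(u_k)$ and $\xi_k\in N(u)$ be bounded. Then $\langle h,j_q(\eta_k+\xi_k)\rangle\to0$ for every $h\in L(u)$.

**Proof.** It suffices to take $q=2$ and $\|\eta_k\|+\|\xi_k\|\le r/2$. Put $c_k=\eta_k+\xi_k$ and $v_k=P(u+c_k)$. Use (2.1) at $v_k$, and then at $u_k$ and $u$. By uniform continuity of $J$,
$$\tfrac34\|v_k-u\|^2\le\langle c_k,J(v_k-u)\rangle\le\tfrac14\|v_k-u\|^2+o(1).$$
So $v_k\to u$. For each fixed real $t$ it follows that
$$\|c_k\|=d(u+c_k)+o(1)\le\|c_k-th\|+d(u+th)+o(1).$$
As $t\to0$, we have $d(u+th)=o(|t|)$. Also, uniformly in $k$,
$$\|c_k-th\|^2=\|c_k\|^2-2t\langle h,Jc_k\rangle+o(|t|).$$
Hence $\limsup_k t\langle h,Jc_k\rangle\le o(|t|)$. Let $t\to0$ from both sides. □

## 4 Main results

Throughout this section $1<p<\infty$, $p\ne2$ and $a=p-1$. We begin with real $L_p(\mu)$, where $\mu$ is $\sigma$-finite, $j_pf=|f|^a\operatorname{sgn}f$, and sets are taken modulo null sets. The next lemma extends the description of bicontractive projections [5, 7] to cones. Its limiting devices come from the linear theory [4].

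**Lemma 4.1.** Let $T,N\subset L_p(\mu)$ be closed convex cones satisfying (3.5). Put $L=T\cap-T$ and $Z=\overline{N-N}$.

(a) The linear map $U$ that equals $I$ on $L$ and $-I$ on $Z$ is an isometry.

(b) If $h\in L$ and $S=\{h\ne0\}$, then $(1-1_S)N\subset N$.

**Proof.** The cones $j_pT$ and $j_pN$ satisfy (3.5) in the dual space, and their involution is $U^*$. So we may assume $p>2$ in both parts.

(a) Let $f\in L\cup N$, $h\in L$ and $\eta\in N$. For $s\ge0$, we have $\langle\eta,j_p(f+sh)\rangle=0$ if $f\in L$, and $\langle h,j_p(f+s\eta)\rangle=0$ if $f\in N$. In both cases the right derivative at $0$ gives $\int\eta|f|^{p-2}h=0$. Thus $|f|^{p-2}h\in Z^\perp=j_pL$, that is,
$$|h|^{1/a}|f|^{1-1/a}\operatorname{sgn}h\in L.$$
Iteration and dominated convergence give $|f|\operatorname{sgn}h\in L$.

Fix $h\in L$, with $S=\{h\ne0\}$. It follows that
$$Y=\{g:g=1_Sg,\ g\operatorname{sgn}h\in L\}$$
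is a closed sublattice containing $|h|$ and $1_S|\zeta|$ for all $\zeta\in N$. A closed sublattice is stable under continuous positively homogeneous functions of finitely many elements. For $z=\zeta-\eta$ with $\zeta,\eta\in N$, we therefore have
$$1_S|z|=1_S\big(2|\zeta|^2+2|\eta|^2-|\zeta+\eta|^2\big)^{1/2}\in Y.$$
The function $\Phi(s,t)=\big(((s+t)^p-|s-t|^p)/t\big)^{1/a}$ is positively homogeneous and extends continuously to $s,t\ge0$. Hence $g=\Phi(|h|,|z|)\operatorname{sgn}h$ lies in $L$, and
$$\|h+z\|^p-\|h-z\|^p=\langle z,j_pg\rangle=0.$$
Since $N-N$ is dense in $Z$, this proves (a).

(b) For $f\in T$ and $s>0$, the function $j_p^{-1}(j_pf+j_p(sh))-sh$ lies in $T$, because $T$ and $j_pT$ are convex cones. It is bounded in modulus by $2|f|$ and tends pointwise to $(1-1_S)f$ as $s\to\infty$. So $(1-1_S)T\subset T$, and (b) follows from $j_pN=T^\circ$. □

**Theorem 4.2.** Let $\mu$ be $\sigma$-finite, $1<p<\infty$ and $p\ne2$. A nonempty closed subset $K$ of real $L_p(\mu)$ is $r$-regular if and only if its components are convex, have nonexpansive metric projections, and lie at mutual distances at least $2r$.

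**Proof.** Sufficiency follows from Lemma 3.2. Suppose that $K$ is $r$-regular, and let $u,v\in K$ satisfy $\|u-v\|<2r$. For $t\in[0,1]$, put
$$z(t)=u+t(v-u),\qquad\gamma(t)=Pz(t),\qquad\zeta(t)=z(t)-\gamma(t).$$
These curves are Lipschitz by (3.3). We claim that
$$\langle\zeta'(t),j_p\gamma'(t)\rangle=0\quad\text{for almost every }t.\tag{4.1}$$

Fix a Lebesgue point $t\in(0,1)$ of $\gamma'$ at which the $L_p$-valued curves $\gamma$ and $|\zeta|$ are differentiable. Choose $t_k\to t$, $t_k\ne t$, such that $h_k=\gamma'(t_k)\to h=\gamma'(t)$. Write $\zeta,\zeta',\zeta_k$ for $\zeta(t),\zeta'(t),\zeta(t_k)$. On the set $\{\zeta=0\}$, the one-sided derivatives of $|\zeta|$ at $t$ are $\pm|\zeta'|$. Hence
$$\zeta'=0\quad\text{on }\{\zeta=0\}.\tag{4.2}$$

Let $U,U_k$ be the involutions of Lemma 4.1 at $\gamma(t),\gamma(t_k)$. Let $\tau,\tau_k$ be their set automorphisms, which are also involutions. We have $h\in L(\gamma(t))$. If $\tau B=B$, then $U$ fixes $1_Bh$, so $1_Bh\in L(\gamma(t))$ and $\int_Bh\,j_p\zeta=0$. The same holds at $t_k$. Let $m$ be the finite measure $|h||\zeta|^a\,d\mu$.

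*Step 1. If $\tau C_k\cap\tau_kC_k=\emptyset$ for all $k$, then $m(C_k)\to0$.*

Since $m\{h_k=0\}\to0$, we may assume that $hh_k\ne0$ on $C_k$. After splitting $C_k$, we may also assume that $h\zeta$ has one sign there. Put $A_k=C_k\cup\tau_kC_k$ and $B_k=C_k\cup\tau C_k$, so that $A_k\cap B_k=C_k$. These sets are the supports of $1_{A_k}h_k\in L(\gamma(t_k))$ and $1_{B_k}h\in L(\gamma(t))$.

By Lemma 4.1(b), $(1-1_{A_k})\zeta_k$ and $(1-1_{B_k})\zeta$ are normals at $\gamma(t_k)$ and $\gamma(t)$. Lemma 3.4 and $\zeta_k\to\zeta$ give
$$\int(2-1_{A_k}-1_{B_k})^a\,h\,j_p\zeta\longrightarrow0.$$
Now
$$(2-1_{A_k}-1_{B_k})^a=2^a-(2^a-1)(1_{A_k}+1_{B_k})+(2^a-2)1_{C_k}.$$
The integrals of $h\,j_p\zeta$ over the whole space and over $B_k$ vanish. Its integral over $A_k$ tends to zero, because $\int_{A_k}h_k\,j_p\zeta_k=0$. Since $2^a\ne2$, we get $m(C_k)\to0$.

*Step 2. There are $\tau$-invariant sets $\Lambda_k$ with $m(\Lambda_k^c)\to0$ such that $U_k=U$ on $L_p(\Lambda_k)$.*

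We use the standard Frolík decomposition of $\sigma=\tau\tau_k$. Choose a maximal set $C$ with $C\cap\sigma C=\emptyset$, and let $\Gamma_k$ be the complement of $C\cup\sigma C\cup\sigma^{-1}C$. Step 1 applies to each of these three sets, so $m(\Gamma_k^c)\to0$.

Every $A\subset\Gamma_k$ is fixed by $\sigma$. Otherwise one of $A\setminus\sigma^{\pm1}A$ would be nonnull and could be added to $C$. Thus $\Gamma_k$ is the largest set on whose subsets $\tau$ and $\tau_k$ agree. Since both are involutions, it is invariant under both.

On $L_p(\Gamma_k)$, the isometry $U_kU$ is therefore multiplication by a function $\theta_k$ with values $\pm1$. It commutes with $U$, since $U(U_kU)U=(U_kU)^{-1}$. So $\Lambda_k=\{\theta_k=1\}$ is $\tau$-invariant. On $F=\Gamma_k\setminus\Lambda_k$ we have $U_k=-U$, and therefore
$$\|1_Fh\|=\big\|\tfrac12(I+U)1_F(h-h_k)\big\|\le\|h-h_k\|\to0.$$
This proves Step 2.

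*Step 3. Conclusion.*

Both $U$ and $U_k$ fix $1_{\Lambda_k}h$. Hence $\int_{\Lambda_k}(\zeta_k-\zeta)\,j_ph=0$. Dividing by $t_k-t$ gives $\int_{\Lambda_k}\zeta'\,j_ph\to0$. By (4.2), the finite measure $|\zeta'j_ph|\,d\mu$ is absolutely continuous with respect to $m$. So the integral over $\Lambda_k^c$ also tends to zero, which proves (4.1).

By (4.1), $\|\gamma'\|^p=\langle v-u,j_p\gamma'\rangle$, so $\|\gamma'\|\le\|v-u\|$ almost everywhere. Strict convexity forces $\gamma=z$, that is, $[u,v]\subset K$. By Lemma 2.4(b), every component is convex.

Within a component, replace $v$ in (2.1) by $u+s(v-u)$ and let $s\downarrow0$. This gives $\langle\zeta,J(v-u)\rangle\le0$. The component is thus regular with every radius, and its projection is nonexpansive by (3.3). The separation follows from Lemma 3.2(b). □

We turn to matrices. The classification in [2] concerns complex-linear projections, so we prove the real statement that we need. The use of invariant corners follows [2]. The case $n=2$ imitates the self-duality of the circuit imbalance measure [10].

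**Lemma 4.3.** If $E$ is a bicontractive projection on $S_p^n$, then $2E-I\in\mathcal G$.

**Proof.** By duality, assume $p>2$. Let $V$ be the range and $W$ the kernel of $E$. Then $j_pV=W^\perp=\operatorname{ran}E^*$ and $j_pW=V^\perp=\ker E^*$. We first show by induction on $n$ that $E=E^*$. The case $n=1$ is trivial.

Let $H_x$ be the derivative of $j_p$ at $x$, a symmetric operator. Apply the Daleckii–Krein formula [6, Chapter V] to the symmetric dilation of $x=\operatorname{diag}(\sigma_i)$, $\sigma_i\ge0$. It shows that $H_x$ has eigenvectors $e_{ii}$ and $e_{ij}\pm e_{ji}$, with eigenvalues
$$a\sigma_i^{a-1}\qquad\text{and}\qquad\frac{\sigma_i^a\mp\sigma_j^a}{\sigma_i\mp\sigma_j},$$
interpreted by continuity. So for every $x$, the kernel of $H_x$ is the corner
$$X_0(x)=\{y:x^Ty=0,\ yx^T=0\}\cong S_p^{\,n-\operatorname{rank}x}.$$

Let $0\ne x\in V\cup W$. Differentiating $j_p$ along the subspace containing $x$ gives $\langle H_xv,w\rangle=0$ for $v\in V$, $w\in W$. Equivalently,
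$$H_xE=E^*H_x.\tag{4.3}$$
Hence $E$ leaves $X_0(x)$ invariant. By induction, $V\cap X_0(x)$ and $W\cap X_0(x)$ are orthogonal, so $j_p$ maps each of them onto itself. They therefore lie in $\operatorname{ran}E^*$ and $\ker E^*$ respectively, and
$$E=E^*\quad\text{on }X_0(x).\tag{4.4}$$

Suppose first that $V\cup W$ contains a rank-one matrix. We may assume that it is $e=e_{11}\in V$. Since $j_pe=e$, both $E$ and $E^*$ fix $e$. They agree on $\mathbb Re+X_0(e)$ and preserve it, so they also preserve its orthogonal complement. There $H_e=I$, and (4.3) gives $E=E^*$.

If $n\ge4$, one of $V,W$ has dimension at least $2n$. Given unit vectors $\alpha,\beta$, that subspace contains some $x\ne0$ with $x^T\alpha=0$ and $x\beta=0$, since these are $2n-1$ linear conditions. By (4.4), $E$ and $E^*$ agree on $\alpha\beta^T$. So $E=E^*$.

If $n=3$, the determinant is an odd function, so $V\cup W$ contains a singular $x\ne0$. Either $x$ has rank one, or $X_0(x)$ is an $E$-invariant line spanned by a rank-one matrix. In both cases the rank-one argument applies.

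It remains to treat $n=2$ when $V\cup W$ contains no rank-one matrix. Split a matrix orthogonally into its conformal and anticonformal parts $(z,w)\in\mathbb C^2$. Its singular values are $|z|+|w|$ and $\big||z|-|w|\big|$, and its determinant is $|z|^2-|w|^2$. The determinant is definite on $V$ and on $W$, so both are planes.

Such a plane is the graph of a real-linear map $A$ from one factor to the other, with $\|A\|<1$. Its orthogonal complement is the graph of $-A^T$ in the opposite direction. The largest condition number $\kappa$ of a nonzero element equals $(1+\|A\|)/(1-\|A\|)$ for both. Therefore
$$\kappa(W)=\kappa(W^\perp)=\kappa(j_pV)=\kappa(V)^a,$$
and likewise $\kappa(V)=\kappa(W)^a$. So $\kappa(V)=1$, whence $W^\perp=j_pV=V$. This completes the induction.

Now $V$ and $W$ are orthogonal and stable under $j_p$. For $0\ne v\in V$, the iterates of $j_p$ on $v/\|v\|_\infty$ converge to the partial isometry belonging to the largest singular value. Subtracting and repeating, we find all spectral partial isometries of $v$ in $V$. Hence $vv^Tv\in V$, and similarly $ww^Tw\in W$ for $w\in W$. Thus
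$$\|v+w\|_4^4-\|v-w\|_4^4=8\langle vv^Tv,w\rangle+8\langle ww^Tw,v\rangle=0.$$
So $2E-I$ preserves $\|\cdot\|_2$ and $\|\cdot\|_4$. These norms agree exactly on the matrices of rank at most one, and Lemma 2.6 applies. □

**Lemma 4.4.** Let $n\ge3$ and let $K\subset S_p^n$ be connected and $r$-regular. Then $K$ is a $C^{1,1}$ submanifold without boundary. Each $T(u)$ is the fixed space of an involution in $\mathcal G$, and $N(u)=T(u)^\perp$.

**Proof.** Suppose that $Z=N\cup-N$ at some point of a regular set. By Lemma 3.3, the projection onto $L$ along $Z$ is then bicontractive. By Lemma 4.3, $Z=L^\perp$ and the orthogonal reflection in $L$ belongs to $\mathcal G$. This applies whenever the tangent cone is a subspace, since then $N=-N$ by (3.5).

Assume that $C=T(u)$ is not a subspace. By Lemmas 3.3 and 3.2, $C$ is itself regular. At a relative interior point of $C$, its tangent cone is $V=\operatorname{span}C$, and its normal cone is $V^\perp$.

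Now take a relative boundary point at which $C$ has a unique supporting hyperplane in $V$. There the tangent cone is a half-space of $V$, bounded by a hyperplane $V'$ of $V$. By (3.5), the normal cone $N$ strictly contains $V^\perp$, while $\dim Z=\dim V^\perp+1$. So again $Z=N\cup-N$.

The reflections in $V$ and in $V'$ therefore belong to $\mathcal G$. Their product is a hyperplane reflection $x\mapsto x-2\langle x,b\rangle b$ that preserves rank. Applying it to a rank-one matrix not orthogonal to $b$ shows that $\operatorname{rank}b\le2<n$. Choose $\alpha\notin\operatorname{ran}b$ and $\beta\notin\operatorname{ran}b^T$ with $\alpha^Tb\beta\ne0$. The image of $\alpha\beta^T$ has rank $1+\operatorname{rank}b\ge2$, a contradiction.

This proves the assertions about $T(u)$ and $N(u)$. If $u$ is a Euclidean nearest point of $z$, then $z-u\in T(u)^\perp=N(u)$. For $z$ close to $K$, Lemma 3.1(b) gives $u=Pz$. So Euclidean nearest points are unique near $K$, and Lemma 2.7 applies. □

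For $e\in M$, where $M=O(n)$ or $M=\Sigma$, let $U^e$ be the orthogonal reflection in $T_eM$. Explicitly,
$$U^ex=-ex^Te\quad(e\in O(n)),\qquad U^ex=-(I-2\alpha\alpha^T)\,x\,(I-2\beta\beta^T)\quad(e=\alpha\beta^T\in\Sigma).$$
Thus $U^e\in\mathcal G$ and $U^ee=-e$. For $n\ge3$, we have $U^e=U^{e'}$ if and only if $e'=\pm e$.

Both manifolds are symmetric submanifolds in the sense of Ferus [12]. The next lemma determines the possible second fundamental forms. It is a computation of the kind used in Naitoh's Grassmann geometry [19].

**Lemma 4.5.** Let $n\ge3$ and let $U\in\mathcal G$ be an involution with fixed space $V$. For $\xi\in V$, let $D_\xi y=A(\xi)y+yB(\xi)$, where $A(\xi)$ and $B(\xi)$ are skew-symmetric and linear in $\xi$. Suppose that $D\ne0$ and
$$D_\xi U=-UD_\xi,\qquad D_\xi\eta=D_\eta\xi\qquad\forall\xi,\eta\in V.\tag{4.5}$$
Then $U=U^e$ for some $e\in O(n)\cup\Sigma$, and there is $c\in\mathbb R$ such that $D_\xi e=c\xi$ for all $\xi\in V$.

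**Proof.** The map $x\mapsto bxb'$ is an involution only if $b^2=b'^2=\pm I$. The map $x\mapsto bx^Tb'$ is an involution only if $b'=\pm b$. So, up to conjugation in $\mathcal G$, there are four cases.

*(i) $Ux=x^T$.* Anticommutation gives $A=B$. Taking $\eta=I$ gives $2A(\xi)=A(I)\xi+\xi A(I)$. The symmetry condition then becomes $[A(I),[\xi,\eta]]=0$ for all symmetric $\xi,\eta$. Their commutators span $\mathfrak{so}(n)$, whose centre is trivial for $n\ge3$. So $D=0$, which is excluded.

*(ii) $Ux=-x^T$.* Again $A=B$, and (4.5) gives
$$\langle A(\xi)\alpha,\eta\alpha\rangle=\langle A(\eta)\alpha,\xi\alpha\rangle\qquad\forall\alpha\in\mathbb R^n.$$
If $\xi\alpha=0$, then $A(\xi)\alpha$ is orthogonal to $\alpha^\perp$ and to $\alpha$, so it vanishes. Hence every $\xi$ of rank two is an eigenvector of $A$.

For fixed $\alpha\ne0$, the subspace $\{\alpha\beta^T-\beta\alpha^T:\beta\in\mathbb R^n\}$ therefore carries a single eigenvalue. Any two such subspaces meet nontrivially, and together they span $V$. So $A$ is scalar, and the conclusion holds with $e=I$.

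*(iii) $Ux=\iota x\iota^{-1}$, where $\iota$ is an orthogonal complex structure.* Here $V=M_k(\mathbb C)$ with $k=n/2\ge2$, and $A(\xi),B(\xi)$ anticommute with $\iota$. The matrix
$$A(I)\xi+\xi B(I)=D_\xi I=A(\xi)+B(\xi)$$
is skew-symmetric. For Hermitian $g$, the choices $\xi=g$ and $\xi=\iota g$ show that $g$ commutes with $A(I)-B(I)$ and with $A(I)+B(I)$.

Since $k\ge2$, the Hermitian matrices generate a real algebra containing $\iota$. So $A(I)=B(I)=0$. Left multiplication by a unitary $o\in V$ belongs to $\mathcal G$ and commutes with $U$, so the same argument gives $D_o=0$. The unitaries span $V$, so $D=0$, which is excluded.

*(iv) $Ux=sxs'$, with $s,s'$ symmetric and orthogonal.* Let $F_1,F_2$ be the eigenspaces of $s$ for $1,-1$, and let $F_1',F_2'$ be those of $s'$. Then $V=V_1\oplus V_2$, where $V_i=F_i\otimes F_i'$. The matrix $A(\xi)$ maps each of $F_1,F_2$ into the other, and $B(\xi)$ does the same for $F_1',F_2'$.

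Write $\xi=\alpha\beta^T$ and $\eta=\gamma\delta^T$. If both lie in $V_i$, one block of (4.5) reads $A(\xi)\gamma\delta^T=A(\eta)\alpha\beta^T$. When $\delta$ is independent of $\beta$, this gives $A(\xi)F_i=0$, and so $A(\xi)=0$ by skew-symmetry. Together with the transposed argument, this shows that
$$A|_{V_i}=0\ \text{ if }\dim F_i'\ge2,\qquad B|_{V_i}=0\ \text{ if }\dim F_i\ge2.\tag{4.6}$$
If $\xi\in V_1$ and $\eta\in V_2$, one block of (4.5) reads
$$A(\xi)\gamma\,\delta^T=\alpha\,\beta^TB(\eta).\tag{4.7}$$

After transposing or interchanging the indices, we may assume $A|_{V_1}\ne0$. Then $\dim F_1'=1$ by (4.6). By (4.7), $B|_{V_2}\ne0$, so $\dim F_2=1$. Take unit vectors $\beta\in F_1'$ and $\gamma\in F_2$, and put $e=\gamma\beta^T$. Then $V=T_e\Sigma$.

Since (4.7) holds for all $\alpha\in F_1$ and $\delta\in F_2'$, there is $c$ with $A(\alpha\beta^T)\gamma=c\alpha$ and $\beta^TB(\gamma\delta^T)=c\delta^T$. As $n-1\ge2$, (4.6) gives $B|_{V_1}=0$ and $A|_{V_2}=0$. Hence $D_\xi e=c\xi$ on $V$. □

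**Theorem 4.6.** Let $n\ge3$, $1<p<\infty$ and $p\ne2$. A nonempty closed connected subset $K$ of the real space $S_p^n$ is $r$-regular if and only if it is a translate of one of the following sets:

(i) the fixed space of some $U\in\mathcal G$ with $U^2=I$;

(ii) a component of $\lambda\,O(n)$, with $\lambda\ge2^{-1/p}r$;

(iii) $\lambda\Sigma$, with $\lambda\ge2^{1-1/p}r$.

**Proof.** *The shape of $K$.* Let $K$ be $r$-regular. By Lemma 4.4, the reflection $U(x)$ in $T(x)$ defines a locally Lipschitz map $K\to\mathcal G$. At almost every point, put $D_\xi=\frac12(\partial_\xi U)U$ for $\xi\in T(x)$. This belongs to the Lie algebra of $\mathcal G$, so it has the form required in Lemma 4.5. It anticommutes with $U$ because $U^2=I$.

For a $C^{1,1}$ parametrization $f$, differentiating $U\partial_jf=\partial_jf$ gives
$$(\partial_iU)\partial_jf=(I-U)\partial_i\partial_jf.$$
The right side is symmetric in $i,j$ almost everywhere. So (4.5) holds almost everywhere.

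If $D=0$ almost everywhere, then $U$ is constant. In that case $K$ is open and closed in a translate of the fixed space of $U$, which gives (i).

Otherwise Lemma 4.5 shows that $U(x)=U^e$ at some point, with $e\in M$ and $M=O(n)$ or $M=\Sigma$. The involutions of $\mathcal G$ form finitely many compact conjugacy classes. Since $K$ is connected, $U(x)$ stays in the class $\{U^e:e\in M\}$. The map $e\mapsto U^e$ is equivariant and two-to-one, hence a smooth covering of this class. So locally $U(x)=U^{e(x)}$, where $e$ is Lipschitz and unique up to sign.

Differentiating $Ue=-e$ and using $\partial_\xi e\in T(x)$, we get $\partial_\xi e=D_\xi e$. By Lemma 4.5,
$$\partial_\xi e=c(x)\,\xi\qquad\forall\xi\in T(x),\ \text{for almost every }x.$$
Choose linear functionals $\ell_i$ whose restrictions $x_i$ are local coordinates on $K$, ranging over a cube. Then $\partial_j(\ell_i\circ e)=c\,\delta_{ij}$. So $\ell_i\circ e$ depends only on $x_i$, and $c$ agrees almost everywhere with a function of $x_i$ alone, for each $i$. Since $\dim K\ge2$, $c$ is locally constant.

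Thus $|c|$ is constant on $K$, and it is nonzero because $U$ is not constant. The point $x-e(x)/c$ is locally constant and does not depend on the choice of sign. So it is a constant $x_0$, and $K\subset x_0+|c|^{-1}M$. The dimensions agree and $K$ is closed, so $K$ is a component of this set.

*The radii.* Each listed set is a smooth manifold whose tangent reflections belong to $\mathcal G$. A proximal normal $\zeta$ at $u$ satisfies $j_p\zeta\perp T(u)$. The reflection commutes with $j_p$, so $\zeta\perp T(u)$. In case (i) we have $j_p(v-u)\in T(u)$, so the left side of (2.1) vanishes.

By scaling and homogeneity, it remains to show that the largest admissible radii of $SO(n)$ and $\Sigma$ are $2^{1/p}$ and $2^{1/p-1}$.

For $SO(n)$, take $u=I$, so that $\zeta$ is symmetric. The matrix $y=v-I$ is normal, and $y+y^T=-|y|^2$. So the symmetric part of $j_py$ is $-\frac12|y|^p$. The nonzero singular values of $y$ occur in pairs. With $p'=p/(p-1)$, Hölder's inequality gives
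$$\langle\zeta,j_py\rangle\le\tfrac12\|\zeta\|_p\,\big\||y|^p\big\|_{p'}\le\tfrac12\,2^{-1/p}\|\zeta\|_p\|y\|_p^p.$$
This is (2.1) with $r=2^{1/p}$.

For $\Sigma$, take $u=\varepsilon\varepsilon^T$, where $\varepsilon$ is the first basis vector. Then $\zeta=\operatorname{diag}(\zeta_0,\zeta_1)$, with a scalar $\zeta_0$ and a block $\zeta_1$ of order $n-1$. For $v=\alpha\beta^T$, put $\alpha_\pm=(\alpha\pm\varepsilon)/2$ and $\beta_\pm=(\beta\pm\varepsilon)/2$. Since $\alpha_+\perp\alpha_-$ and $\beta_+\perp\beta_-$,
$$y=v-u=2\alpha_+\beta_-^T+2\alpha_-\beta_+^T$$
is a singular value decomposition, with $\sigma_1=2|\alpha_+||\beta_-|$ and $\sigma_2=2|\alpha_-||\beta_+|$. The $i$-th term has upper left entry $-\sigma_i^2/2$. Its lower right block has rank at most one and norm $\sigma_1\sigma_2/2$. Therefore
$$\begin{aligned}\langle\zeta,j_py\rangle&\le\tfrac12|\zeta_0|(\sigma_1^p+\sigma_2^p)+\tfrac12\|\zeta_1\|_\infty(\sigma_1^{p-1}\sigma_2+\sigma_1\sigma_2^{p-1})\\&\le\tfrac12\big(|\zeta_0|+\|\zeta_1\|_\infty\big)\|y\|_p^p\le\tfrac12\,2^{1-1/p}\|\zeta\|_p\|y\|_p^p.\end{aligned}$$
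This is (2.1) with $r=2^{1/p-1}$.

Finally, $N(u)=T(u)^\perp$ by Lemma 4.4, and (2.1) forces $2r\le\|v-u\|$ whenever $0\ne v-u\in N(u)$. The pair $I,\operatorname{diag}(-1,-1,1,\dots,1)$ in $SO(n)$ and the pair $e_{11},e_{22}$ in $\Sigma$ show that both radii are optimal. □

**Corollary 4.7.** Let $1<p<\infty$, $p\ne2$, and let $K$ be a nonempty closed connected set. Suppose that, for some $C>0$ and all small $\delta$, its metric projection is single-valued and $(1+C\delta)$-Lipschitz on $\mathcal U(\delta)$.

(a) If $K$ lies in real $L_p(\mu)$, with $\mu$ $\sigma$-finite, then $K$ is convex and $P$ is nonexpansive on the whole space. Moreover, deleting the regularizing term from (3.1) does not change its solutions.

(b) If $K$ lies in $S_p^n$, $n\ge3$, and is not an affine subspace, then $K$ is a translate of a positive multiple of $\Sigma$ or of a component of $O(n)$.

**Proof.** Apply Lemma 3.2(a) and Theorems 4.2 and 4.6. For the last assertion of (a), replace $v$ in (3.1) by $u+s(v-u)$, divide by $s^{q-1}$, and let $s\downarrow0$. □

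**Remark 4.8.** For $p=2$, every compact smooth submanifold is $r$-regular for some $r$, so both theorems need $p\ne2$. Theorem 4.2 needs real scalars, since the unit circle in the first coordinate of complex $\ell_p$ is $1$-regular. Theorem 4.6 needs $n\ge3$. Indeed, in $S_p^2$ the map $J$ is a multiple of the identity on the plane of conformal matrices, and the reflection in each line through $0$ in that plane belongs to $\mathcal G$. Hence every smooth simple closed curve in that plane is $r$-regular for some $r$.
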